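# On the Largest Gain of Symbol-by-Symbol Switching in Half-Duplex Relaying over Independent Memoryless Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A half-duplex (HD) relay can exceed the rate of conventional, fixed-schedule relaying by encoding information in the positions of its silent symbols. For two error-free binary links, the improvement is known to be 54.6%. We determine how large it can be in general. For the two-hop channel with discrete memoryless links of given capacities, we find the exact range of the capacity. The supremum of the ratio of the capacity to the conventional rate is $1+e^{-1/e}\approx1.692$. We then consider single-source multicast in HD networks of independent point-to-point discrete memoryless links. Over bipartite networks, which include all layered networks, the supremum is again $1+e^{-1/e}$. Over all topologies and destination sets, it is $4e\max_p p(1-p)\ln(1/p)\approx2.831$. Both constants remain upper bounds for Gaussian links with average power constraints.

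## I. Introduction

In conventional HD relaying, the intervals in which a relay listens and transmits are agreed in advance. Kramer [2] showed that higher rates are possible when the switching pattern itself carries information. Building on [2] and on the degraded relay channel of [3], Zlatanov, Jamali, and Schober [1] gave a computable expression for the capacity $C$ of the two-hop HD relay channel, together with a coding scheme that achieves it. Their examples show a substantial improvement over the conventional rate $R_{\rm conv}$. For two error-free binary links, $C=0.77291$ and $R_{\rm conv}=0.5$; see also [4]. Noise-free cascades were solved in [5], and rapid switching for mutual broadcast in networks was studied in [6].

These works do not say how large the *gain* $C/R_{\rm conv}$ can be. The standard bounds are additive: random switching adds at most one bit for a single relay [7], and at most $N$ bits to the cut-set bound of a network with $N$ relays [8]. Such bounds say little when the links are weak or the network is large. For independent links, a comparison with full-duplex operation bounds the gain by 2 in bipartite networks, where the two classes of nodes can alternate. It bounds the gain by 4 in general, since a uniformly random schedule serves every link a quarter of the time. We are not aware of better bounds that hold for all links.

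In this paper, we replace 2 and 4 by the exact constants
$$\beta_0=1+e^{-1/e}\approx1.692,\qquad \gamma_0=4e\max_{0<p<1}p(1-p)\ln\frac1p\approx2.831 .$$
We first identify the best relay-destination link of each capacity. Below one bit it is a Z-channel, and above one bit it is a link on which silence is detected without error. This gives the exact range of the capacity in [1]. We then treat single-source multicast over independent point-to-point links. We have no formula for $C$ in this setting, but we show how to convert any input distribution into a fixed schedule that loses at most the stated factor on every link at once. Explicit networks show that neither factor can be reduced. Those for $\gamma_0$ have many destinations.

The Z-channel and the constant $1/e$ are familiar from the work of Majani and Rumsey [9] and of Shulman and Feder [10] on capacity-achieving and uniform priors. In particular, [10] shows that, among binary-input channels of given capacity, the Z-channel minimizes the mutual information of the uniform prior. Our Lemma 2 is a comparison of the same kind, but it gives an upper bound for every input alphabet and every probability of silence. The scheme in Section IV-B combines the signaling of [1], [2] with the mutual broadcast of [6]. Independent biased rounding, used in Section IV-C, is a familiar device for the maximum directed cut problem; see, e.g., [11].

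## II. System Model

Rates are in bits, $H(p)$ is the binary entropy function, and $d(\cdot\|\cdot)$ is the binary divergence.

### A. Channel Model

A *link* is a discrete memoryless channel $W$ with finite alphabets, capacity $C(W)>0$, and a distinguished input $0$ that represents silence. Define
$$f_W(p)=\max_{\Pr\{X\ne0\}\le p}I(X;Y),\qquad \phi_W(p)=\frac{f_W(p)}{C(W)} .$$
We call $\phi_W$ the *profile* of $W$. It is continuous, concave, and nondecreasing on $[0,1]$, with $\phi_W(0)=0$ and $\phi_W(1)=1$. Hence $\phi_W(p)\ge p$.

The two-hop channel has a source-relay link $W_1$ and a relay-destination link $W_2$, with capacities $C_1$ and $C_2$. The relay observes the output of $W_1$ only when its own input is $0$. By [1, Theorem 1],
$$C=\max_{0\le p\le1}\min\{C_1(1-p),\,f_{W_2}(p)\}.\tag{1}$$
In [1], the probability of a non-zero symbol is required to equal $p$. This gives the same maximum, because the first term decreases in $p$. Conventional relaying with the best division of time achieves
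$$R_{\rm conv}=\frac{C_1C_2}{C_1+C_2}.\tag{2}$$
As in [1], a conventional transmitter may use $0$ as an ordinary code symbol.

### B. Networks

A *network* is a finite directed graph with a source $s$ and a nonempty set of destinations. Every destination is reachable from $s$ and wants the same message. Each edge $(u,v)$ is a link of capacity $C_{uv}$ with its own input $X_{uv}$, its own output $Y_{uv}$, and independent noise. Thus, there is no interference or overhearing.

A node is *silent* in a channel use if the inputs of all its outgoing links are $0$. A silent node observes all its incoming links, and any other node observes nothing. The inputs of a node may depend on its earlier observations, and destinations may act as relays. The capacity $C$ is the supremum of the rates achievable with vanishing error probability. A network is *bipartite* if its nodes form two classes and every link joins different classes. Lines, trees, and layered networks are bipartite.

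A *fixed schedule* is a distribution of a binary vector $L=(L_v)$, where $L_v=1$ means that $v$ listens. Its probabilities are time fractions agreed in advance. Link $(u,v)$ is usable for the fraction $\tau_{uv}=\Pr\{L_u=0,L_v=1\}$ of the time. A *cut* is a set $S$ of nodes that contains $s$ and omits some destination. By the max-flow min-cut theorem for multicast [12], [13], channel coding on each link combined with network coding achieves
$$R_{\rm conv}=\max_{\text{schedules}}\ \min_{\text{cuts }S}\ \sum_{u\in S,\,v\notin S}\tau_{uv}C_{uv}.\tag{3}$$
For two hops, (3) reduces to (2).

### C. Mutual Information of the Extremal Links

For $c\ge1$, let $\alpha=1$. For $0<c<1$, let $\alpha\in(0,1)$ be the unique solution of $H(\alpha)/\alpha=-\log_2(2^c-1)$. Define
$$g_c(p)=H(\alpha p)+\alpha p\log_2(2^c-1)=c-d(\alpha p\,\|\,1-2^{-c}),\tag{4}$$
and let $p_c=(1-2^{-c})/\alpha$. We have $0<p_c<1$. This is immediate for $c\ge1$. For $c<1$, it follows from Rolle's theorem, since $g_c(0)=g_c(1)=0$.

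The link $Z_c$ is defined as follows.

- For $c\le1$, it is the Z-channel with $W(0|0)=1$ and $W(1|1)=\alpha$.
- For $c>1$, its non-zero inputs form any channel of capacity $\log_2(2^c-1)$, and input $0$ always produces an output that no other input can produce.

When $\Pr\{X\ne0\}=p$, the largest mutual information is $H(\alpha p)-pH(\alpha)$ in the first case and $H(p)+p\log_2(2^c-1)$ in the second. Both equal $g_c(p)$. Therefore,
$$C(Z_c)=c,\qquad f_{Z_c}(p)=g_c(\min\{p,p_c\}).\tag{5}$$

We write $\phi_c$ for the profile of $Z_c$. As $c\to0$, we have $\alpha\to0$. The expansion $H(x)=x\log_2(e/x)+O(x^2)$ then shows that $g_c(p)/\alpha\to p\log_2(1/p)$ uniformly. Hence $\phi_c$ converges uniformly to
$$\phi_0(p)=\begin{cases}e\,p\ln(1/p),&p\le1/e,\\ 1,&p\ge1/e.\end{cases}\tag{6}$$

Our results are expressed through the functionals
$$\beta(\phi)=\max_p\,[1-p+\phi(p)],\qquad \gamma(\phi)=4\max_p\,(1-p)\phi(p).\tag{7}$$
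Differentiation gives $\beta(\phi_0)=\beta_0$, attained at $p=e^{-1-1/e}$. Similarly, $\gamma(\phi_0)=\gamma_0$, attained at the root $p\approx0.2356$ of $(1-2p)\ln(1/p)=1-p$.

## III. The Two-Hop Channel

### A. The Range of the Capacity

**Theorem 1.** *Fix $C_1,C_2>0$. The capacities of the two-hop HD relay channels with these link capacities fill exactly the interval $[R_{\rm conv},\overline C]$, where*
$$\overline C=\max_{0\le p\le1}\min\{C_1(1-p),\,g_{C_2}(p)\}.\tag{8}$$
*The upper end is attained by $W_2=Z_{C_2}$. Over all pairs of links,*
$$\sup\frac{C}{R_{\rm conv}}=1+e^{-1/e}.$$
*Over pairs of equal capacity, and also over pairs of identical links, the supremum is $2(1-p_1)\approx1.653$, where $p_1\in(0,1/e)$ solves $e\,p\ln(1/p)=1-p$.*

*Proof.* Since $f_{W_2}(p)\ge pC_2$, (1) gives $C\ge R_{\rm conv}$. Section III-B shows that every point of the interval is attained. Section III-C shows that $C\le\overline C$ and that $\phi_W\le\phi_0$ for every link $W$.

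At an optimal $p$ in (1), we have
$$\frac{C}{R_{\rm conv}}=\frac C{C_1}+\frac C{C_2}\le1-p+\phi_{W_2}(p)\le\beta(\phi_{W_2}).\tag{9}$$
Hence the gain is at most $\beta_0$. Section III-B also shows that a suitable $C_1$ gives equality throughout (9). Taking $W_2=Z_c$ and $c\to0$ proves that the supremum is $\beta_0$.

If $C_1=C_2$, the gain equals
$$2\max_p\min\{1-p,\phi_{W_2}(p)\}.\tag{10}$$
This is at most its value for $\phi_0$, which is $2(1-p_1)$. That value is approached by $W_1=W_2=Z_c$ as $c\to0$. ∎

### B. Achievability

Let $c=C_2$. By (1) and (5), the link $W_2=Z_c$ attains $\overline C$.

To attain the other values, let $Q^*$ be the capacity-achieving output distribution of $Z_c$. Add to $Z_c$ a new non-zero input with output distribution $Z_c(\cdot|0)$. For $\lambda\in[0,1]$, give input $0$ the output distribution $(1-\lambda)Z_c(\cdot|0)+\lambda Q^*$, and call the resulting link $W^\lambda$. Its non-zero inputs form a copy of $Z_c$, and every input satisfies $D(W^\lambda(\cdot|x)\|Q^*)\le c$. Thus $C(W^\lambda)=c$.

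For $\lambda=0$, the two-hop capacity is at least $\overline C$. For $\lambda=1$, every input distribution $P$ satisfies
$$I(X;Y)\le\sum_xP(x)D(W^1(\cdot|x)\|Q^*)\le c\,(1-P(0)),$$
so the two-hop capacity is $R_{\rm conv}$. This capacity equals $\max_P\min\{C_1P(0),I(X;Y)\}$, which is continuous in $\lambda$. It therefore takes every value in $[R_{\rm conv},\overline C]$.

Finally, fix any $W_2$. If $\beta(\phi_{W_2})=1$, every $C_1$ gives equality in (9). Otherwise, a maximizer $p$ of $1-p+\phi_{W_2}(p)$ lies in $(0,1)$. Choose $C_1=f_{W_2}(p)/(1-p)$. Then $C\ge f_{W_2}(p)$, and equality holds in (9).

### C. Converse

Fix a link $W$ and a distribution $p_V$ on its non-zero inputs. Let $i(p)$ be the mutual information when the input is $0$ with probability $1-p$ and is drawn from $p_V$ otherwise. By (4),
$$-g_c''(p)\ln2=\frac{\alpha}{p(1-\alpha p)}.\tag{11}$$
The next lemma shows that the curvature of $i$ has the same form, with a parameter that can only increase with $p$.

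**Lemma 1.** *There is a nondecreasing function $a:(0,1)\to[0,1]$ such that*
$$-i''(p)\ln2=\frac{a(p)}{p\,(1-p\,a(p))}.\tag{12}$$

*Proof.* Let $Q_0=W(\cdot|0)$, let $Q_1$ be the output distribution induced by $p_V$, and let $Q_p=(1-p)Q_0+pQ_1$. Discard the outputs at which both $Q_0$ and $Q_1$ vanish. Since $H(Y|X)$ is affine in $p$,
$$-i''(p)\ln2=\sum_y\frac{(Q_1(y)-Q_0(y))^2}{Q_p(y)}=\frac1{p^2}\left(\sum_y\frac{Q_0(y)^2}{Q_p(y)}-1\right).\tag{13}$$
For $0\le p<1$, define
$$m(p)=\min\Big\{\sum_yz(y)^2Q_p(y)\ :\ \sum_yz(y)Q_0(y)=1\Big\}.$$
By the Cauchy-Schwarz inequality, $m(0)=1$ and $1/m(p)=\sum_yQ_0(y)^2/Q_p(y)$ for $0<p<1$.

As a minimum of affine functions, $m$ is concave. The choice $z\equiv1$ gives $m(p)\le1$, and $Q_p\ge(1-p)Q_0$ gives $m(p)\ge1-p$. Hence $a(p)=(1-m(p))/p$ is nondecreasing and lies in $[0,1]$. Substituting $m(p)=1-p\,a(p)$ into (13) yields (12). ∎

**Lemma 2.**

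(a) *If $c>0$ and $i(p)\le c$ for all $p$, then $i\le f_{Z_c}$.*

(b) *If $C(W)\ge c\ge0$, then $\phi_W\le\phi_c$.*

(c) *The ratio $i(p)/(p\ln(1/p))$ is nondecreasing on $(0,1)$.*

*Proof.* We use the following observation. Let $F$ be continuous on $[0,1]$, convex on $[0,t]$, and concave on $[t,1]$, for some $t\in[0,1]$. Suppose that $F(0)=0$, $F(1)\ge0$, and $F(x)\le0$ for some $x\in(0,1)$. Then $F\le0$ on $[0,x]$.

If $x\le t$, this follows from convexity alone, without the condition on $F(1)$. If $t<x$ and $p\in[t,x]$, write $x=\mu p+(1-\mu)$ with $0<\mu\le1$. Concavity gives
$$0\ge F(x)\ge\mu F(p)+(1-\mu)F(1)\ge\mu F(p).$$
In particular $F(t)\le0$, and convexity then gives $F\le0$ on $[0,t]$.

(a) Let $F=i-g_c$. By (11) and (12), $F''(p)$ has the sign of $\alpha-a(p)$, so $F$ is first convex and then concave. Moreover, $F(0)=0$ and $F(p_c)=i(p_c)-c\le0$. If $c\le1$, then $F(1)=i(1)\ge0$. If $c>1$, then $\alpha=1$ and $F$ is convex throughout. In both cases, $i\le g_c$ on $[0,p_c]$. For $p\ge p_c$, we have $i(p)\le c=f_{Z_c}(p)$.

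(b) Let $c>0$, and erase the output of $W$ with probability $1-c/C(W)$. This multiplies every mutual information by $c/C(W)$, so the profile is unchanged and the capacity becomes $c$. Apply (a) for every $p_V$, and use that $f_{Z_c}$ is nondecreasing. The case $c=0$ follows by taking the limit.

(c) Given $x\in(0,1)$, let $F(p)=i(p)-\lambda p\log_2(1/p)$, with $\lambda$ chosen so that $F(x)=0$. Then
$$pF''(p)\ln2=\lambda-\frac{a(p)}{1-p\,a(p)}$$
is nonincreasing, $F(0)=0$, and $F(1)\ge0$. Hence $F\le0$ on $[0,x]$, which is the claim. ∎

Part (b) with $c=C_2$, inserted into (1), gives $C\le\overline C$. With $c=0$, it gives $\phi_W\le\phi_0$. This completes the converse.

**Remark 1.** The proofs of Lemma 1 and of Lemma 2(a), (c) do not need a finite input alphabet. Since mutual information is the supremum over finite quantizations of the output, Lemma 2(a) and (c) also hold for additive white Gaussian noise (AWGN) links.

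## IV. Networks

### A. The Largest Gain

**Theorem 2.** *Let $\phi$ be the profile of a link $W$, or let $\phi=\phi_0$. Consider the networks of Section II-B in which every link that does not leave the source has profile at most $\phi$. Over these networks,*
$$\sup\frac C{R_{\rm conv}}=\gamma(\phi).$$
*Over the bipartite ones, the supremum is $\beta(\phi)$. In particular, without any restriction on the links, the two suprema are $\gamma_0$ and $\beta_0$.*

*Proof.* Section IV-B gives the lower bounds for $\phi=\phi_W$. Those for $\phi_0$ follow by taking $W=Z_c$ and $c\to0$. Section IV-C gives the upper bounds. The last statement follows from Lemma 2(b). ∎

### B. Achievability

By Section III-B, a two-hop channel with $W_2=W$ attains $\beta(\phi_W)$.

For $\gamma(\phi_W)$, take a source and $N$ further nodes, all of which are destinations. Place a copy of $W$ from the source to each of these nodes, and from each of them to every other one. Let $p^*$ maximize $(1-p)f_W(p)$, and let $P$ be an input distribution that attains $f_W(p^*)$.

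*Rates:* Fix $R<(1-p^*)f_W(p^*)$. We use $K+1$ blocks of $k$ channel uses. The message is split into parts $w(j,v)$ of $kR$ bits, for $1\le j\le K$ and $1\le v\le N$.

*Codebooks:* For each block, generate one codebook for each of the $N$ nodes and one for each link leaving the source. Every codebook has $2^{kR}$ codewords of length $k$. All symbols are drawn independently from $P$.

*Encoding and decoding:* In block $j\le K$, the source sends $w(j,v)$ on its link to $v$. In block $j\ge2$, node $v$ encodes its estimate of $w(j-1,v)$ and sends the same codeword on all its outgoing links. It therefore listens wherever this codeword is $0$. In block 1, it is silent.

The index encoded by $v$ depends only on earlier blocks. Hence, averaged over the codebooks, its codeword is i.i.d. and independent of the other codebooks and codewords of the current block. Each incoming link of $v$ thus acts as $W$ followed by independent erasures of probability at most $1-P(0)\le p^*$. The mutual information of this channel exceeds $R$. By the random coding theorem, $v$ decodes each incoming codeword with error probability tending to zero as $k\to\infty$.

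The number of decodings does not depend on $k$, so every node recovers every part of the message. Letting $K\to\infty$, we obtain
$$C\ge N(1-p^*)f_W(p^*)=\tfrac14N\,C(W)\,\gamma(\phi_W).$$

*Conventional rate:* When $\ell$ of the $N$ nodes listen, at most $\ell(N+1-\ell)\le(N+1)^2/4$ links are usable. Averaging over the $N$ cuts in (3) that omit exactly one node gives
$$R_{\rm conv}\le C(W)\frac{(N+1)^2}{4N}.$$
The gain is therefore at least $\gamma(\phi_W)N^2/(N+1)^2$, which tends to $\gamma(\phi_W)$.

### C. Converse

Let $R<C$. By the cut-set bound [14, Ch. 18], there is a joint distribution of all inputs $X$ such that $R\le I(X_S;Y_{S^c}|X_{S^c})$ for every cut $S$. For $v\ne s$, let $B_v$ be the indicator that $v$ is silent. Set $B_s=0$ and $b_v=\Pr\{B_v=1\}$.

The link outputs are conditionally independent given $X$. Hence the mutual information across the cut is at most the sum of $I(X_S;Y_{uv}|X_{S^c})$ over the links with $v\notin S$. The terms with $u\notin S$ vanish. Each remaining term is at most $I(X;Y_{uv}|B_v)$, because $B_v$ is a function of $X_{S^c}$. Thus
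$$R\le\sum_{u\in S,\,v\notin S}I_{uv},\qquad I_{uv}=b_v\,I(X_{uv};Y_{uv}|B_v=1).\tag{14}$$
Links with $b_v=0$ contribute nothing and are ignored. For the other links, let $\rho_{uv}=\Pr\{B_u=0|B_v=1\}$. Then
$$I_{uv}\le b_v\,C_{uv}\,\phi(\rho_{uv}).\tag{15}$$
For $u\ne s$, this holds because $X_{uv}\ne0$ implies $B_u=0$. For $u=s$, it holds because $\phi(1)=1$.

Let $G=\beta(\phi)$ in the bipartite case and $G=\gamma(\phi)$ in the general case. We construct a nondecreasing function $\psi:[0,1]\to[0,1]$ and a fixed schedule such that
$$\phi\le G\psi\qquad\text{and}\qquad\tau_{uv}\ge b_v\,\psi(\rho_{uv})\ \text{ for every link}.\tag{16}$$
By (15) and (16), $I_{uv}\le G\tau_{uv}C_{uv}$. Then (14) and (3) give $R\le GR_{\rm conv}$, as required.

*Bipartite networks:* Let
$$\psi(p)=\frac{\min\{1,\,G-1+p\}}G .$$
We have $\phi\le G\psi$ by (7) and $\phi\le1$. Represent time by the interval $[0,1]$. A node $v$ in the first class listens during $[0,b_v/G]$, and a node $v$ in the second class listens during $[1-b_v/G,1]$. Every link joins the two classes, so
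$$\tau_{uv}=\frac{\min\{b_v,\,G-b_u\}}G .$$
Since $1-b_u\ge b_v\rho_{uv}$ and $G\ge1$, we have $G-b_u\ge b_v(G-1+\rho_{uv})$. This proves (16).

*General networks:* Let $p^*\in(0,1)$ maximize $(1-p)\phi(p)$, and let $\theta=1/(2(1-p^*))$. The concave function $\phi$ lies below the differentiable function $G/(4(1-p))$ and touches it at the interior point $p^*$. It therefore lies below the tangent at that point:
$$\phi(p)\le G\,\frac{1-2p^*+p}{4(1-p^*)^2}=G\psi(p),\qquad \psi(p)=\theta(1-\theta)+\theta^2p .$$
Setting $p=0$ shows that $\theta\le1$.

Let $L_v=B_v\xi_v$, where the $\xi_v$ are independent Bernoulli($\theta$) variables that are also independent of $X$. Use the distribution of $L$ as the fixed schedule. Then
$$\tau_{uv}=\Pr\{L_v=1\}-\Pr\{L_u=L_v=1\}=\theta b_v-\theta^2b_v(1-\rho_{uv})=b_v\psi(\rho_{uv}).$$
This proves (16) and completes the converse.

### D. Average Power Constraints

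An average power constraint favors silence, so one might expect it to allow a larger gain. We show that it does not.

Give each link a nonnegative input cost that vanishes at $0$. Each node has a budget for its expected cost, summed over its outgoing links and averaged over all channel uses. In conventional relaying, link $(u,v)$ is now operated for a fraction of the time not exceeding $\tau_{uv}$, and its input is $0$ otherwise. The fractions and input distributions are optimized subject to the same budgets. Each term of (3) is replaced by the fraction of time multiplied by the mutual information of the link.

**Theorem 3.** *Let each link be either a discrete memoryless channel with such a cost or an AWGN channel with cost $x^2$. Then $C\le\gamma_0R_{\rm conv}$. If the network is bipartite, then $C\le\beta_0R_{\rm conv}$.*

*Proof.* The cut-set bound (14) holds for the time-averaged input distribution of a code, which satisfies the budgets. Use the schedule, the function $\psi$, and the constant $G$ of Section IV-C for $\phi=\phi_0$.

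Fix a link with $b_v>0$, and let $r=\Pr\{X_{uv}\ne0|B_v=1\}\le\rho_{uv}$. If $r=0$, then $I_{uv}=0$ and the link is left unused. Otherwise, let $p_V$ be the distribution of $X_{uv}$ given $B_v=1$ and $X_{uv}\ne0$, and let $\kappa$ be its mean cost. Then $I_{uv}=b_v\,i(r)$, and the expected cost of $X_{uv}$ is at least $b_vr\kappa$.

Operate the link for the fraction $b_v\psi(r)\le\tau_{uv}$ of the time. Draw its input from $p_V$ with probability
$$t=\max\big\{r,\ \min\{1/e,\ r/\psi(r)\}\big\},$$
and send $0$ otherwise. Since $t\psi(r)\le r$, the budgets are respected. It remains to prove
$$i(r)\le G\,\psi(r)\,i(t).\tag{17}$$

If $r\ge1/e$, then $t=r$ and $G\psi(r)\ge\phi_0(r)=1$, so (17) holds. If $r<1/e$ and $t=1/e$, Lemma 2(c) gives $i(r)\le\phi_0(r)\,i(t)$, and (17) follows from (16).

In the remaining case, $r\le t=r/\psi(r)<1/e$. Lemma 2(c) gives
$$i(r)\le\frac{r\ln r}{t\ln t}\,i(t)=\psi(r)\left(1+\frac{\ln\psi(r)}{\ln t}\right)i(t).$$
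It therefore suffices to show that $\psi(r)\ge t^{G-1}$. For general networks, $\theta\approx0.654$, and
$$\psi(r)\ge\theta(1-\theta)>0.22>e^{1-\gamma_0}>t^{\gamma_0-1}.$$
For bipartite networks, $r=t\psi(r)<1/(e\beta_0)$, so $\beta_0-1+r<1$. Hence $\beta_0\psi(r)=\beta_0-1+t\psi(r)$, that is, $\psi(r)=(\beta_0-1)/(\beta_0-t)$. We thus need $t^{\beta_0-1}(\beta_0-t)\le\beta_0-1$. The left side increases on $(0,\beta_0-1)$, and its value at $t=1/e$ is less than $0.67<\beta_0-1$. ∎

## V. Application Examples: Binary Inputs and AWGN

### A. Binary Inputs

The binary symmetric channel (BSC) is the first example in [1]. We compare it with general binary-input links.

**Corollary 1.**

(a) *If all links that do not leave the source are BSCs, the supremum of the gain is $\log_23\approx1.585$ over bipartite networks and $4\max_p(1-p)H(p)\approx2.468$ over all networks. For two hops over identical BSCs, the gain is largest in the error-free case.*

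(b) *For two-hop channels with $C_1=C_2$ and a binary-input link $W_2$, the infimum of the gain is $2e^{-1/e}\approx1.384$ and the supremum is $2(1-p_1)\approx1.653$.*

*Proof.* (a) Let $\varepsilon$ be the crossover probability. By Mrs. Gerber's lemma [15], $H(\varepsilon(1-p)+(1-\varepsilon)p)$ is a convex function of $H(p)$ for $0\le p\le1/2$. It equals $H(\varepsilon)$ when $H(p)=0$ and $1$ when $H(p)=1$. Thus the mutual information is at most $H(p)(1-H(\varepsilon))$, and every BSC has profile at most $\phi_1$. Since $Z_1$ is the error-free BSC, the claims follow from Theorem 2, the constructions in Section IV-B, and (10).

(b) The supremum follows from the proof of Theorem 1. For the infimum, let $j(x)$ be the mutual information of $W_2$ when $\Pr\{X=0\}=x$, and let $x^*\in(0,1)$ maximize $j$. Lemma 2(c), with the two inputs interchanged, gives
$$j(x)\ge C_2\,\frac{x\ln(1/x)}{x^*\ln(1/x^*)}\ge C_2\,e\,x\ln(1/x)\qquad\text{for }x\ge x^*.$$
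Take $x=e^{-1/e}$. If $x\ge x^*$, then $j(x)\ge C_2x$. Otherwise, $f_{W_2}(1-x)=C_2$. In both cases, (10) is at least $2e^{-1/e}$.

For $Z_c$ with its inputs interchanged, the gain tends to $2\max_x\min\{x,e\,x\ln(1/x)\}=2e^{-1/e}$ as $c\to0$. ∎

### B. AWGN

The Gaussian example in [1] has real AWGN links with noise variances $\sigma_1^2$ and $\sigma_2^2$, and the constraints $E[X_1^2|X_2=0]\le P_1$ and $E[X_2^2|X_2\ne0]\le P_2$. Equations (1) and (2) hold with $C_k=\frac12\log_2(1+P_k/\sigma_k^2)$ and with $p_V$ restricted by the power constraint [1].

**Corollary 2.** *For this channel, $C<1.37\,R_{\rm conv}$ at every pair of positive signal-to-noise ratios.*

*Proof.* Let $\eta=P_2/\sigma_2^2$. We bound the right side of (9). For $c\ge1$, (4) and (7) give
$$\beta(\phi_c)=1+\frac{\log_2(2-2^{-c})}c ,\tag{18}$$
which is nonincreasing in $c$ by Lemma 2(b). If $\eta\ge25$, Lemma 2(a) and Remark 1 bound the gain by (18) at $c=\frac12\log_226$. This value is less than $1.363$.

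If $\eta\le25$, we use $i(p)\le\frac12\log_2(1+p\eta)$. The ratio $\ln(1+p\eta)/\ln(1+\eta)$ is nondecreasing in $\eta$, because $\ln(1-p+pe^z)$ is convex in $z$ and vanishes at $z=0$. The gain is therefore at most
$$\max_p\left[1-p+\frac{\ln(1+25p)}{\ln26}\right]<1.36 .\qquad∎$$

## VI. Numerical Examples

Table I lists the suprema of the gain when every link that does not leave the source has capacity at least $c$. By Lemma 2(b) and the constructions above, they are obtained by evaluating (10) and (7) at $\phi_c$.

**Table I.** Suprema of $C/R_{\rm conv}$, rounded.

| $c$ | Extremal link | Two hops, $C_1=C_2$ | Bipartite networks | All networks |
|---|---|---|---|---|
| $0$ | Z-channel, $\alpha\to0$ | 1.653 | 1.692 | 2.831 |
| $\log_2(5/4)$ | Z-channel, $\alpha=1/2$ | 1.625 | 1.665 | 2.736 |
| $1$ | error-free binary | 1.546 | 1.585 | 2.468 |
| $2$ | error-free 4-ary | 1.382 | 1.404 | 1.937 |
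| $4$ | error-free 16-ary | 1.231 | 1.239 | 1.521 |

The entry 1.546 is the example of [1], [4]. Noise can increase the relative gain: two identical Z-channels that lose half of their pulses improve on conventional relaying by about 62%.

The gain vanishes for strong links, uniformly in the size of the network. For $c\ge1$, we have $g_c(p)\le H(p)+pc$, and hence $\gamma(\phi_c)\le1+2.47/c$.

This bound also quantifies the effect of the limited switching speed discussed in [1]. Suppose that nodes can switch only between common slots of $n$ symbols. Each slot is then one use of a link of capacity at least $nc$. For $nc\ge1$, the gain is therefore at most $1+2.47/(nc)$.

## VII. Conclusions

We have determined the exact range of the capacity of the two-hop HD relay channel for discrete memoryless links of given capacities. The best universal bound on the gain of symbol-by-symbol switching is $1+e^{-1/e}$. For single-source multicast over independent point-to-point links, the same constant is exact for bipartite networks, and $\gamma_0\approx2.831$ is exact for general networks. Both remain upper bounds under average power constraints.

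For general networks with a single destination, our results place the supremum between these two constants but do not determine it. Networks with overhearing or interference are not covered.
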